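\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{\LARGE\bf Order-preserving general formation control in any dimension:
memoryless local feedback matches centralized feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Double-integrator agents in $\R^n$ are to take prescribed, possibly unequal,
distances from a moving target, form a prescribed pattern of bearings, and
rotate at a prescribed rate. They must also preserve their order, defined as
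the orientation of a connected family of simplices. Each agent knows the
target's acceleration and senses only the target and the agents in its own
simplices. We ask for stabilization from every state in the connected
component of ordered states that contains the formation, with arbitrary
velocities. We prove that a smooth, time-invariant, memoryless law without
communication or a common frame achieves this if and only if some centralized
autonomous locally Lipschitz controller does. Both hold exactly when the
component is contractible modulo rotations. For triangulated spheres in $\R^3$
this condition is known to hold. Hence every enclosing formation with distinct
bearings can be reached from every configuration with the same triangulation,
without collisions and with the target enclosed throughout. The result is an
existence theorem and gives no bound on inputs or settling time.
\end{abstract}

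\section{Introduction}

Escorting, observing and capturing a target all require a team of robots to
surround it. Each robot typically sees only the target and a few teammates, in
its own frame. A basic question is how much is lost by this restriction.

In the plane, agents around a target have a cyclic order, and preserving it
prevents collisions even between agents that do not sense each other. This
idea was developed for single integrators in \cite{WXC,WX}. Wang, Xia, Sun,
Fan and Xie \cite{source} posed the \emph{general formation problem} for double
integrators, with unequal radii and spacings. They proposed a memoryless law
made of a converging part and a layout part, and proved local stability for
one agent. Evenly spaced formations on a circle were analyzed in \cite{WXX}.

Less is known in space. The encirclement laws of \cite{FSO} arrange the agents
on a planar circle, and \cite{ZHHH} treats regular polyhedra. The laws of
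\cite{LQ,MMD} give global convergence of the shape on specially built directed
graphs, but are not designed to keep a target enclosed. Limited information
can also be an obstruction in its own right, as Belabbas showed for a directed
planar formation \cite{Bel}. The spatial counterpart of a cyclic order is a
triangulation of the sphere of bearings. Its realizations form a connected
space \cite{Cairns}, which is contractible modulo rotations by a recent result
of Cerf \cite{Cerf}. This removes the topological obstruction to centralized
feedback. It does not tell an agent that sees only its neighbors how to move.

In this paper we show that, for order-preserving stabilization, the information
pattern of \cite{source} loses nothing. Theorem~\ref{th:main} applies in every
dimension, to a connected component of ordered states, when the target's
acceleration is known. If any autonomous locally Lipschitz controller
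stabilizes the formation on the whole component, then so does a smooth
memoryless local law. There is no exceptional set of initial states in the
component. Corollary~\ref{co:space} deduces a solution for every triangulated
sphere in $\R^3$.

The design starts from the two-part structure of \cite{source}. Radial motion
never changes the order, so the converging part is free to do more than
regulate distances. We use the common scale of the formation as a clock that
runs through a list of candidate layouts. Each agent compares its neighborhood
with the current candidate and votes by its radial acceleration. The common
expansion rate then shows every agent whether the vote is unanimous. Once the
layout is nearly correct, the clock runs back to zero.

Signalling through the plant \cite{KHY}, storing information in distances
between memoryless robots \cite{DFSY}, and searching a list with an
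error-driven parameter \cite{Mar} are established ideas. The new step is to
realize them in one smooth static feedback without creating any spurious
invariant set.

Section~\ref{se:problem} states the problem. Section~\ref{se:main} constructs
and analyzes the controller, Section~\ref{se:examples} treats three families
of examples, and Section~\ref{se:conclusions} concludes.

\section{Problem formulation}\label{se:problem}

Let $N>n\ge2$. Agents $1,\dots,N$ and a target $0$ move in $\R^n$ according to
\begin{equation}
 \ddot p_i=u_i,\qquad \ddot p_0=a_0 .
\end{equation}
Put $q_i=p_i-p_0$, $\rho_i=\|q_i\|$ and $b_i=q_i/\rho_i$. We call $b_i$ the
\emph{bearing} of agent $i$ and $b\in(S^{n-1})^N$ the \emph{layout}.

Let $\mathcal F$ be a set of ordered $n$-tuples of distinct agents, called
\emph{faces}. We assume that every agent belongs to a face, and that any two
faces are joined by a chain in which consecutive faces share $n-1$ agents. Two
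agents are neighbors if they share a face. Let $\mathcal N_i$ be the set of
neighbors of $i$, and $\mathcal L$ the Laplacian of this connected graph. For
$F=(i_1,\dots,i_n)$ put
\[
 \Delta_F(b)=\det(b_{i_1},\dots,b_{i_n}).
\]
A layout is \emph{ordered} if $\Delta_F(b)>0$ for all $F\in\mathcal F$.

A \emph{general formation} consists of radii $R_i>0$, an ordered layout $b^*$
and a skew-symmetric matrix $\Omega$. The desired motions are
$q_i(t)=R_iQe^{t\Omega}b_i^*$ with $Q\in SO(n)$. Their states form the compact
set
\[
 \cA=\{(R_iQb_i^*,\,R_iQ\Omega b_i^*)_{i=1}^N:\ Q\in SO(n)\}.
\]
Let $\cB$ be the connected component of ordered layouts containing $b^*$. No
order-preserving motion can reach $\cA$ from another component. The
\emph{shape space} and the state space are
\[
 \cY=\cB/SO(n),\qquad \cX=\{(q,\dot q):\ \rho_i>0,\ b\in\cB\}.
\]

\begin{definition}[General Formation Problem]\label{def:local}
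A \emph{local law} has the form $u_i=a_0+\mu_i$, where $\mu_i$ is a $C^\infty$
function of $(q_j,\dot q_j)$, $j\in\{i\}\cup\mathcal N_i$, that commutes with
rotations. It \emph{solves the problem} if $\cA$ is locally exponentially
stable and every solution starting in $\cX$ exists for all $t\ge0$, stays in
$\cX$ and converges to $\cA$.
\end{definition}

As in \cite{source}, an agent can evaluate such a law from $a_0$ and relative
measurements, in any right-handed orthonormal frame. We compare local laws with
a much larger class.

\begin{definition}\label{def:central}
A \emph{centralized solution} is a forward complete, locally Lipschitz,
autonomous closed loop on $\cX\times\Xi$ with a compact, globally
asymptotically stable set that projects into $\cA$. Here $\Xi$ is any manifold
of controller states.
\end{definition}

This class allows full information, memory, a common frame and periodic clocks.

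\section{Main results}\label{se:main}

Until Theorem~\ref{th:main} we assume that $\cY$ is contractible. We also
assume that $\|\Omega\|$ is small compared with the design constants, none of
which depends on $\Omega$. A change of time scale removes this second
assumption at the end.

\subsection{Control design}

Gradients, covariant derivatives and distances refer to the product metric on
$(S^{n-1})^N$. An \emph{orbit} is an orbit of $SO(n)$. Put $P_i=I-b_ib_i^T$.

For each agent $i$ fix a face containing it. Applying Gram--Schmidt to its
bearings gives $\tilde Q_i(b)\in SO(n)$. Put
$Q_i(b)=\tilde Q_i(b)\tilde Q_i(b^*)^T$. Then $Q_i(Qb)=QQ_i(b)$ and
$Q_i(b^*)=I$. In particular $Q_1$ identifies $\cB$ with $SO(n)\times\cY$. For
$c\in\cB$ define
\[
 \phi_i^c(b)=\sum_{j\in\mathcal N_i}(b_i^Tb_j-c_i^Tc_j)^2,\qquad
 \Phi=\sum_i\phi_i^{b^*}.
\]
Agent $i$ can evaluate $Q_i$, $\phi_i^c$ and $\nabla_i\Phi$.

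\begin{lemma}\label{le:rigid}
For $c\in\cB$ and $r>0$, every $b\in\cB$ with $\max_i\phi_i^c(b)$ small enough
is within distance $r$ of the orbit of $c$. On $\cY$, the function $\Phi$ has
a nondegenerate minimum at the class of $b^*$.
\end{lemma}
\begin{proof}
The inner products within a face determine its bearings smoothly up to a
rotation, by the Cholesky factorization. If $n-1$ bearings of a face are known,
the inner products and the condition $\Delta_F>0$ determine the last one
smoothly. Following chains of faces gives a smooth left inverse, defined near
the image, of the map that sends a point of $\cY$ to its inner products between
neighbors. This map is therefore an embedding, and both claims follow.
\end{proof}

Order will be protected by damping. Take a smooth $\beta:(0,\infty)\to[0,\infty)$
that tends to infinity at $0$ and vanishes above $\frac12\min_F\Delta_F(b^*)$.
Put $\beta_F=\beta\circ\Delta_F$ and
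\[
 G=I+\sum_F\nabla\beta_F\nabla\beta_F^T,\qquad \|w\|_G^2=\langle w,Gw\rangle .
\]
For $w=\dot b$, the component
$(Gw)_i=w_i+\sum_{F\ni i}\dot\beta_F\nabla_i\beta_F$ is available to agent
$i$. Since $|\dot\beta_F|\le\|w\|_G$, a curve with $\int\|w\|_G\,dt<\infty$
stays in a compact subset of $\cB$.

The next function is not local. It is used only in the offline design and in
the analysis.

\begin{lemma}\label{le:U}
There is a smooth rotation-invariant $U:\cB\to(-\infty,0)$ with the following
properties, where $Z=G^{-1}\nabla U$.

i) The sets $\{U\le u\}$, $u<0$, are compact. The only critical points form
the orbit of $b^*$, where $U$ attains its minimum $U^*$.

ii) Near this orbit, $\nabla U=\lambda\nabla\Phi$ for a smooth function
$\lambda>0$.

iii) $\|\nabla Z\|\le1$ and $\|Z\|^2\le\min\{-U,\,U-U^*\}$.
\end{lemma}
\begin{proof}
We first show that $\cY$ is diffeomorphic to a Euclidean space. For $n=2$ it is
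an open convex polytope in the angles of the faces. For $n\ge3$, let $B$ be the
matrix of bearings of one face. The map
\[
 b\mapsto\big(B^TB,\ (B^{-1}b_i/\|B^{-1}b_i\|)_i\big)
\]
identifies $\cY$ with the product of an open convex set of dimension
$n(n-1)/2\ge3$ and a contractible manifold of dimension $(N-n)(n-1)\ge2$.
Stallings' theorem \cite{Sta} states that a product of two contractible smooth
manifolds without boundary, of positive dimensions with sum at least five, is
diffeomorphic to a Euclidean space.

By Lemma~\ref{le:rigid}, we can thus choose global coordinates $x$ on $\cY$
with $\Phi=\|x\|^2+O(\|x\|^3)$. Let $\zeta$ be a bump function equal to $1$
near $0$, and put
\[
 U_0=\|x\|^2+\zeta(x/r)\,(\Phi-\|x\|^2).
\]
The gradient of the second term is $O(\|x\|^2)$, uniformly in small $r$. So for
small $r$ the function $U_0$ is proper, equals $\Phi$ near $0$ and has no
other critical point.

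For $k\ge1$ take a smooth $\chi_k$ with $\chi_k'<0$ on $(-\infty,k)$ and
$\chi_k=0$ on $[k,\infty)$. Put $U=-\sum_k\epsilon_k\chi_k(U_0)^2$. Then
$Z=\sum_k\epsilon_k\chi_k(U_0)Z_k$, where each
$Z_k=-2G^{-1}\nabla(\chi_k\circ U_0)$ has compact support. Let $\epsilon_k>0$
decrease so fast that the series converge uniformly with all derivatives,
$\|\nabla Z\|\le1$ and $\sum_k\epsilon_k\|Z_k\|^2\le1$. Then i) and ii) hold,
and Cauchy--Schwarz gives $\|Z\|^2\le-U$. The ratio $\|Z\|^2/(U-U^*)$ is
bounded because the minimum is nondegenerate on $\cY$. Multiplying $U$ by a
small positive constant completes iii).
\end{proof}

\emph{Votes.} Fix a smooth $\theta:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$
and to $0$ on $[1,\infty)$. A \emph{test} consists of $c\in\cB$ and numbers
$r,s>0$. The vote of agent $i$ is
\[
 y_i=\theta\big((\phi_i^c(b)+\|w_i\|^2)/s-1\big).
\]
Let $\cK$ be the closed $3r$-neighborhood of the orbit of $c$. We always take
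$r$ so small that $\cK\subset\cB$. By Lemma~\ref{le:rigid} we then take $s$ so
small that
\begin{equation}\label{eq:vote}
 \min_iy_i>0\ \Rightarrow\
 \operatorname{dist}(b,SO(n)c)\le r,\ \ \|w\|\le r .
\end{equation}

Test $0$ has $c_0=b^*$, with $r_0$ so small that $G=I$ and
$Z=\lambda\nabla\Phi$ on $\cK_0$. Choose $\varepsilon>0$ with
\begin{equation}\label{eq:eps}
 3\varepsilon\le\min_{\cK_0}\lambda,\qquad
 \varepsilon\sup\|\nabla\Phi\|\le r_0/2 .
\end{equation}

For $c$ outside the orbit of $b^*$, choose $j$ with $Z_j(c)\ne0$. Let $x$ be
the vector field whose only nonzero component is
\[
 x_j(b)=-\gamma P_jQ_j(b)Q_j(c)^TZ_j(c),\qquad\gamma>0.
\]
It is available to agent $j$ and equals $-\gamma Z_j$ on the orbit of $c$.
Taking first $r\le r_0$ and then $\gamma$ small, we obtain
\begin{equation}\label{eq:push}
 \|x\|\le r\ \text{ on }\cB,\qquad
 \langle x,Z\rangle\le-3\|x\|^2<0\ \text{ on }\cK .
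\end{equation}
Countably many of the open sets $\mathcal C=\{\max_i\phi_i^c<s/2\}$ cover the
complement of the orbit of $b^*$. Number these tests $\ell=1,2,\dots$ and write
$r_\ell,s_\ell,\cK_\ell,\mathcal C_\ell,y_{i\ell},x^\ell$ for their data.

\emph{Schedule.} Put
\[
 M=12N,\quad H=2M+1,\quad \Lambda=H^2,\quad
 K=\frac{3\sqrt N H}{\lambda_2(\mathcal L)} .
\]
For $k\ge1$ take a smooth bump with values in $[0,1]$ that equals $1$ on the
\emph{plateau} $[4k\Lambda,(4k+1)\Lambda]$ and vanishes outside
$((4k-1)\Lambda,(4k+2)\Lambda)$. Consecutive bumps are separated by
\emph{gaps} of length $\Lambda$. Let $\omega_\ell$ be the sum of the bumps with
$k\equiv2^{\ell-1}\pmod{2^\ell}$. At each point at most one $\omega_\ell$ is
nonzero, and the plateaus of each $\omega_\ell$ recur periodically.

\emph{The law.} Fix any $\eta>0$ and put
\[
 \sigma_i=\eta^{-1}\log(\rho_i/R_i),\qquad \nu_i=\dot\sigma_i,\qquad
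 w_i=\dot b_i .
\]
Agent $i$ can assign $\dot\nu_i$ and $P_i\dot w_i$ freely, through
\begin{equation}\label{eq:input}
 \mu_i=\rho_i\big[(\eta\dot\nu_i+\eta^2\nu_i^2-\|w_i\|^2)b_i
 +2\eta\nu_iw_i+P_i\dot w_i\big].
\end{equation}
The \emph{converging part} is
\begin{equation}\label{eq:conv}
 \dot\nu=-\nu-K\mathcal L(\sigma+\nu)+h ,
\end{equation}
where, with $g_{i\ell}=(1-\theta(\nu_i-3))\,\omega_\ell(\sigma_i)$,
\begin{align*}
 h_i={}&\Big(1-\sum_{\ell\ge1}g_{i\ell}\Big)
        \big(M(1-y_{i0})-\tanh\sigma_i\big)\\
       &+\sum_{\ell\ge1}g_{i\ell}\,(M+1+My_{i\ell}).
\end{align*}
Note that $-1\le h_i\le H$. The \emph{layout part} is
\begin{equation}\label{eq:layout}
 P_i\dot w_i=-(Gw)_i+f_i ,
\end{equation}
where
\begin{align*}
 f_i={}&\theta(\nu_i-3)\,P_iQ_i(\Omega+\Omega^2)Q_i^Tb_i\\
       &-\varepsilon\,\theta(\nu_i-7)\,\nabla_i\Phi\\
       &+\big(1-\theta(\nu_i-H+3)\big)\sum_{\ell\ge1}
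         \omega_\ell(\sigma_i)\,x_i^\ell .
\end{align*}
We call these three terms the \emph{spin}, the \emph{pull} and the
\emph{push}. We take $\Omega$ so small that the total spin has norm at most
$r_0/2$. Equations (\ref{eq:input})--(\ref{eq:layout}) define a local law.

\subsection{Analysis of equilibrium}

Define
\[
 J(b,w)=U+\langle w,Z\rangle+2\|w\|^2 .
\]
Lemma~\ref{le:U} iii) and Young's inequality give
\begin{gather}
 \tfrac54U\le J\le\tfrac94\|w\|^2,\label{eq:Jbounds}\\
 J-U^*\ge\tfrac34(U-U^*)+\|w\|^2.\label{eq:Jlow}
\end{gather}
Since $GZ=\nabla U$, along (\ref{eq:layout}) we have
\begin{align}
 \dot J&=\langle f,Z\rangle+\langle w,\nabla_wZ\rangle
        -4\|w\|_G^2+4\langle w,f\rangle\nonumber\\
       &\le\langle f,Z\rangle+2\|f\|^2-\|w\|_G^2 .\label{eq:Jdot}
\end{align}

Where all $\nu_i\le3$ and all $y_{i0}=1$, the closed loop decouples into
\begin{gather}
 \ddot\sigma=-\dot\sigma-K\mathcal L(\sigma+\dot\sigma)-\tanh\sigma,
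 \label{eq:radial}\\
 P_i\dot w_i=-w_i-\varepsilon\nabla_i\Phi
 +P_iQ_i(\Omega+\Omega^2)Q_i^Tb_i.\label{eq:near}
\end{gather}

\begin{proposition}\label{pr:local}
The origin of (\ref{eq:radial}) is globally asymptotically and locally
exponentially stable. There is $\delta>0$ such that all $y_{i0}=1$ on
\[
 \cS=\{(b,w):\ J\le U^*+\delta\}
\]
and the following holds for all small $\Omega$. The set of desired states
$(Qb^*,Q\Omega b^*)$ lies in the interior of $\cS$, is exponentially stable
for (\ref{eq:near}), and attracts every solution of (\ref{eq:near}) starting
in $\cS$. Consequently $\cA$ is locally exponentially stable.
\end{proposition}
\begin{proof}
For (\ref{eq:radial}), apply LaSalle's principle to
$\frac12\|\dot\sigma\|^2+\frac K2\sigma^T\mathcal L\sigma
+\sum_i\log\cosh\sigma_i$. The linearization has positive definite damping and
stiffness, so it is Hurwitz.

Equation (\ref{eq:near}) descends to the quotient by $SO(n)$. For $\Omega=0$,
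its linearization at $(b^*,0)$ consists of
$\ddot x=-\dot x-\varepsilon(\operatorname{Hess}\Phi)x$ for the shape and
$\dot\xi=-\xi$ for the velocity along the orbit. It is Hurwitz by
Lemma~\ref{le:rigid}. Hence there is an ellipsoid on which the flow is a
contraction and points strictly inward at the boundary. Both properties persist
on the same ellipsoid for small $\Omega$. Substitution shows that
$b(t)=Qe^{t\Omega}b^*$ solves (\ref{eq:near}). It is an equilibrium of the
quotient system, lies in the ellipsoid for small $\Omega$, and so attracts the
ellipsoid exponentially. Finally, (\ref{eq:Jlow}) shows that $\cS$ shrinks to
the orbit of $(b^*,0)$ as $\delta\to0$.
\end{proof}

\subsection{Analysis of convergence}

Fix any initial state in $\cX$. A bar denotes the mean over the agents.

\begin{lemma}\label{le:sync}
The solution exists in $\cX$ for all $t\ge0$. There is $t_0$ such that, for
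$t\ge t_0$ and all $i$,
\[
 |\sigma_i-\bar\sigma|\le1,\quad |\nu_i-\bar\nu|\le1,\quad
 -2\le\bar\nu\le H+1 .
\]
\end{lemma}
\begin{proof}
Both $h$ and $f$ are bounded. So $\sigma$ and $\nu$ are bounded on finite
intervals. Also
\begin{equation}\label{eq:w}
 \tfrac{d}{dt}\|w\|^2\le-\|w\|_G^2+\|f\|^2 ,
\end{equation}
so $w$ and $\int\|w\|_G\,dt$ are bounded on finite intervals. This proves the
first claim.

The vector $z=\sigma+\nu$ satisfies $\dot z=-K\mathcal Lz+h$. By the choice of
$K$, the norm of its component orthogonal to $\mathbf 1$ has upper limit at
most $1/3$. Since $\dot\sigma=-\sigma+z$ and $\nu=z-\sigma$, the corresponding
bounds for $\sigma$ and $\nu$ are $1/3$ and $2/3$. The last bound follows from
\begin{equation}\label{eq:mean}
 \dot{\bar\nu}=-\bar\nu+\bar h .
\end{equation}
\end{proof}

After $t_0$, a spin can be nonzero only if $\bar\nu<5$, a pull only if
$\bar\nu<9$, and a push only if $\bar\nu>H-4$. At most one $x^\ell$ acts at a
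time. Hence $\|f\|\le r_0$. Moreover, when $\bar\sigma$ crosses a plateau or a
gap, all $\sigma_i$ lie in it together for a time of at least
\begin{equation}\label{eq:dwell}
 (\Lambda-2)/(H+1)\ge1+\log H .
\end{equation}

The next lemma shows that the expansion rate certifies the global layout.

\begin{lemma}\label{le:gate}
Let $t\ge t_0+2$.

i) If $\bar\nu(t)<9$, then $b(t)\in\cK_0$ and $\|w(t)\|\le r_0$.

ii) If a push along $x^\ell$ acts at time $t$, then $b(t)\in\cK_\ell$.
\end{lemma}
\begin{proof}
i) Whenever some $y_{j0}=0$, we have $h_j\ge M-1$ and so $\bar h\ge11$. If this
held throughout $[t-2,t]$, then (\ref{eq:mean}) would give
$\bar\nu(t)\ge11-13e^{-2}>9$. So (\ref{eq:vote}) applies to test $0$ at some
time in $[t-2,t]$. By (\ref{eq:w}) and $\|f\|\le r_0$, the bound
$\|w\|\le r_0$ persists until $t$. Meanwhile the layout moves by at most
$2r_0$.

ii) During $[t-1,t]$ every $\sigma_j$ is within $H+3<\Lambda$ of the value that
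the pushing agent has at time $t$. So no $\omega_{\ell'}(\sigma_j)$ with
$\ell'\ne\ell$ is nonzero. Whenever some $y_{j\ell}=0$ in this interval, we
have $h_j\le H-M$ and so $\bar h\le H-12$. If this held throughout, then
$\bar\nu(t)\le H-12+13/e<H-4$, which is false. So (\ref{eq:vote}) applies to
test $\ell$ at some time in $[t-1,t]$.

By (\ref{eq:mean}), $e^t(H-\bar\nu)$ is nondecreasing. Hence
$\bar\nu>H-4e>9$ on $[t-1,t]$, and only the push acts there. Thus
$\|f\|\le r_\ell$, the bound $\|w\|\le r_\ell$ persists, and the layout moves
by at most $r_\ell$.
\end{proof}

\begin{lemma}\label{le:descent}
There is $\kappa>0$ such that the following holds for small $\Omega$. At every
$t\ge t_0+2$ with $J\ge U^*+\delta$,
\begin{equation}\label{eq:descent}
 \dot J\le-\tfrac12\big(\|f\|^2+\|w\|_G^2\big).
\end{equation}
If also $\bar\nu\le6$, then $\dot J\le-\kappa$.
\end{lemma}
\begin{proof}
If $\bar\nu>6$, then $f$ is zero, a pull or a push. For a pull,
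Lemma~\ref{le:gate} gives $b\in\cK_0$, and (\ref{eq:eps}) gives
\[
 \langle f,Z\rangle=-\varepsilon\lambda\sum_i\theta(\nu_i-7)\|\nabla_i\Phi\|^2
 \le-3\|f\|^2 .
\]
For a push the same bound follows from Lemma~\ref{le:gate} and
(\ref{eq:push}). Now use (\ref{eq:Jdot}).

If $\bar\nu\le6$, then all $\nu_i\le7$, so
$f=-\varepsilon\nabla\Phi+O(\|\Omega\|)$. By Lemma~\ref{le:gate}, the state
lies in the compact set
$\{b\in\cK_0,\ \|w\|\le r_0,\ J\ge U^*+\delta\}$. On this set
$E=\varepsilon^2\|\nabla\Phi\|^2+\|w\|^2$ has a positive lower bound $2\kappa$.
Moreover $\dot J\le-E+O(\|\Omega\|)$ and
$\|f\|^2+\|w\|_G^2=E+O(\|\Omega\|)$, uniformly. Both claims follow for small
$\Omega$.
\end{proof}

\begin{proposition}\label{pr:enter}
For all large $t$, $(b(t),w(t))\in\cS$.
\end{proposition}
\begin{proof}
By Lemma~\ref{le:descent}, a solution that is in $\cS$ after $t_0+2$ stays
there. Suppose that it never is. Then (\ref{eq:descent}) holds for all
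$t\ge t_0+2$. As $J$ is bounded below,
\begin{equation}\label{eq:L2}
 \int^\infty\big(\|f\|^2+\|w\|_G^2\big)dt<\infty ,
\end{equation}
and (\ref{eq:w}) gives $w\to0$.

We claim that $b(t)$ stays in a compact subset of $\cB$. If $J$ becomes
negative, this follows from (\ref{eq:Jbounds}) and Lemma~\ref{le:U} i).
Otherwise (\ref{eq:Jbounds}) and (\ref{eq:descent}) give
$\dot J\le-\frac29J$. Then $\int_t^{t+1}\|w\|_G\le\sqrt{2J(t)}$ decays
exponentially. So $\int^\infty\|w\|_G\,dt<\infty$, which proves the claim.

Let $c\in\cB$ be a limit point of $b(t)$. Then $U(c)=\lim J>U^*$, so
$c\in\mathcal C_\ell$ for some $\ell\ge1$. Since $w\to0$, there are arbitrarily
long and arbitrarily late intervals on which $b\in\mathcal C_\ell$ and
$\|w\|^2\le s_\ell/2$. On them all $y_{i\ell}=1$, and $b\in\cK_\ell$.

By Lemma~\ref{le:descent}, the total time with $\bar\nu\le6$ is finite. Since
$\dot{\bar\nu}$ is bounded, $\bar\nu>5$ for all large $t$. Hence $\bar\sigma$
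crosses a plateau of $\omega_\ell$ during each sufficiently long and late
interval of the above kind. While all $\sigma_i$ are on the plateau,
$g_{i\ell}=1$ and $h_i=H$ for every $i$. After a time $\log H$ we have
$\bar\nu\ge H-1$, so all $\nu_i\ge H-2$ and $f=x^\ell$. By (\ref{eq:dwell})
this lasts for at least one unit of time. As $\|x^\ell\|$ has a positive lower
bound on $\cK_\ell$, this contradicts (\ref{eq:L2}).
\end{proof}

\begin{theorem}\label{th:main}
Let $N>n\ge2$, let $\mathcal F$ be as in Section~\ref{se:problem}, and let
$(R,b^*,\Omega)$ be any general formation. The following are equivalent.

a) A local law solves the General Formation Problem on $\cX$.

b) A centralized solution exists.

c) The shape space $\cY$ is contractible.
\end{theorem}
\begin{proof}
For a) $\Rightarrow$ b), take $\Xi$ to be a point.

The implication b) $\Rightarrow$ c) is the classical obstruction of
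\cite{Wil}. Any map from a sphere into $\cY$ lifts to $\cX\times\Xi$, because
$\cB\cong SO(n)\times\cY$. Attraction to an asymptotically stable set is
uniform on compact sets. So the flow deforms the map into a coordinate ball
around the class of $b^*$. All homotopy groups of the manifold $\cY$ vanish,
and it is contractible.

Assume c), and first let $\Omega$ be small. By Proposition~\ref{pr:enter},
eventually all $y_{i0}=1$. From then on $\bar h\le1$ whenever all $g_{i\ell}$
vanish. Suppose that $\bar\nu>2$ for all large $t$. Then $\bar\sigma$ crosses a
gap, and (\ref{eq:mean}) and (\ref{eq:dwell}) force $\bar\nu\le2$, a
contradiction. So $\bar\nu\le2$ at some late time. Whenever $\bar\nu\le2$, all
$\nu_i\le3$ and hence $\bar h\le1$. Thus $\bar\nu\le2$ persists. The solution
now obeys (\ref{eq:radial}) and (\ref{eq:near}), and
Proposition~\ref{pr:local} gives a).

For general $\Omega$, construct $\mu$ for $\Omega/\tau$ with $\tau$ large, and
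use $\tau^2\mu(q,\dot q/\tau)$. This is a local law whose solutions are the
curves $q(\tau t)$.
\end{proof}

The radial motion used for voting can be made small. Equations (\ref{eq:conv})
and (\ref{eq:layout}) do not involve $\eta$, and their solutions from a compact
set are uniformly bounded. Suppose the agents start with $\rho_i=R_i$,
$\dot\rho_i=0$ and $(b,w)$ in a given compact set. Then
$|\log(\rho_i(t)/R_i)|\le C\eta$ for all $t$, with $C$ independent of $\eta$.

\section{Examples}\label{se:examples}

\emph{Example 1: rings.} Let $n=2$, with faces $(i,i+1)$ taken modulo $N$ and
desired spacings in $(0,\pi)$ that sum to $2\pi$. Then $\cY$ is the convex set
of all such spacing vectors, so Theorem~\ref{th:main} applies.

\emph{Example 2: enclosing formations in space.} Let $n=3$. Suppose the desired
bearings are distinct and their convex hull contains the origin in its
interior. Triangulating the boundary of the hull and projecting it radially
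gives a geodesic triangulation of $S^2$ by convex triangles. Let $\mathcal F$
consist of the oriented triangles of this, or of any other, such triangulation
$T$ with vertices $b_i^*$. The sensing graph has $3N-6$ edges.

\begin{proposition}[\cite{Cerf}]\label{pr:cerf}
The layouts that realize $T$ as a positively oriented geodesic triangulation
form one component of the ordered layouts, and this component is contractible
modulo $SO(3)$.
\end{proposition}

Since \cite{Cerf} is a recent preprint, the Appendix gives an independent
proof. We claim no novelty for the statement.

\begin{corollary}\label{co:space}
For every such $T$, all radii $R_i>0$ and every $\Omega$, a local law
stabilizes the formation from every initial state whose bearings realize $T$,
with arbitrary positive distances and arbitrary velocities. Along each
solution, all distances between agents and to the target have a positive lower
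bound. The target stays in the interior of the agents' convex hull.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:main} and Proposition~\ref{pr:cerf}. The vertices of a
geodesic triangulation are distinct and lie in no closed hemisphere. Each
solution converges to $\cA$, so it stays in a compact subset of $\cX$.
\end{proof}

\emph{Example 3: unsolvable instances.} Let $n=3$ and let every triple of
agents be a face. The ordered layouts modulo $SO(3)$ are then homotopy
equivalent to the realization space of a uniform oriented matroid of rank
three. Such spaces can have the homotopy type of any finite simplicial complex
\cite{Mnev}. So condition c) can fail.

\section{Conclusions}\label{se:conclusions}

Whether a general formation can be stabilized on its whole component of ordered
states depends only on the topology of the shape space. Within the class of
Definition~\ref{def:central}, full information, memory and a common frame solve
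no instance that a smooth local law cannot. In $\R^3$, every triangulated
enclosing formation is solvable.

The law is designed offline from a function $U$ that is not given in closed
form. It treats agents as points, uses $a_0$, and relies on accurate radial
velocity measurements. Explicit laws with estimates of input size and settling
time remain to be found.

\section*{Appendix: proof of Proposition~\ref{pr:cerf}}

Symbols introduced here are independent of Section~\ref{se:main}. Write
$[ijk]=\det(q_i,q_j,q_k)$. Let $X(T)\subset(\R^3)^N$ be the set of
configurations whose bearings realize $T$. It is the part of
$\{[ijk]>0\text{ for all faces}\}$ on which the induced map to $S^2$ has degree
one, so it is a union of components.

To \emph{slide along} a vertex $o$ is to add multiples of $q_o$ to the other
$q_i$. Determinants are affine under sliding, so the slides that stay in $X(T)$
form a convex set. These are the longitudinal morphs of \cite{AH,EH}. The
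following lemma has a planar precedent in \cite{Ala}.

\begin{lemma}\label{le:slide}
Let $oca$ and $oad$ be faces. Suppose that $cd$ is not an edge, or that $o$ has
degree three and $N\ge5$. Then every $q\in X(T)$ can be slid along $o$, within
$X(T)$, so that $[cad]>0$.
\end{lemma}
\begin{proof}
Put $o$ at the north pole, and scale each vertex off the poles to
$(\cos\theta_i,\sin\theta_i,z_i)$. Sliding changes only the heights $z_i$. It
does not affect the determinants of faces containing $o$, and the others are
linear forms in $z$. Let $\Theta=\theta_d-\theta_c\in(0,2\pi)$. In $[cad]$ the
coefficients of $z_c$ and $z_d$ are positive, and that of $z_a$ is
$-\sin\Theta$.

\emph{Step 1: cells.} A face is \emph{polar} if it contains the south pole. Its
determinant has negative coefficients at the vertices of the smallest simplex
containing that pole, and no others. The remaining faces not containing $o$
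form \emph{cells} of three kinds. An \emph{up} (\emph{down}) cell is a triangle
whose \emph{apex} is directly above (below) an interior point of the opposite
edge. A \emph{diamond} is a pair of faces sharing a vertical edge. Each cell
has a western and an eastern \emph{tip}. A \emph{column} is a maximal chain of
one or more vertices joined by vertical edges. The \emph{middle} of a cell is
the column of its apex or vertical edge.

For a cell $K$, write the horizontal unit vector of its middle as a combination
of those of its two tips $j$, with coefficients $\alpha_{Kj}>0$. Edges are
graphs of sinusoids in $\theta$, so the vertical thickness of $K$ is a
piecewise sinusoid. Let $t_K$ be the drop of its slope at the middle. At a tip
$j$ the slope rises by $\alpha_{Kj}t_K$. The linear form $t_K$ is a positive
multiple of the determinant of each face in $K$. Up to a positive factor it is
$\pm(z_{\rm apex}-\sum_j\alpha_{Kj}z_j)$ for an up or down cell, and
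$z_{\rm top}-z_{\rm bottom}$ for a diamond. Let $t_*$ be the rise in slope of
the path $cad$ at $a$. It is a positive multiple of $[cad]$.

Call a column $I$ \emph{free} if it meets no polar face and contains no
neighbor of $o$ other than $a$. Near its meridian, the cells touching $I$ fill
the region between two edges, or between an edge and the path $cad$. Adding
slope jumps gives the identity
\begin{equation}\label{eq:relation}
 \sum_{\substack{j\in I\\ j\text{ tip of }K}}\alpha_{Kj}t_K
 -\sum_{K\text{ with middle }I}t_K-\mathbf 1_{a\in I}\,t_*=0 .
\end{equation}
Let $V_I$ be its coefficient vector, indexed by the cells and $*$.

\emph{Step 2: a certificate.} In Steps 2--4 let $\Theta\le\pi$, so that $cd$ is
not an edge. We claim that no nonzero $\psi\ge0$ on the free columns has
$\sum\psi_IV_I\le0$. Otherwise let $W$ be the set of vertices of the columns
with $\psi_I>0$. Every cell with a tip in $W$ has its middle in $W$. So after
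flipping $oa$ to $cd$, at most $2|W|$ faces meet $W$, and at least $2m-4$ avoid
it, where $m=N-|W|\ge3$. But the simple plane graph induced on these $m$
vertices has at most $2m-4$ faces, and one of them contains a vertex of $W$.
This proves the claim. By the theorem of the alternative, some $\Psi\ge0$ has
$\Psi\cdot V_I>0$ for every free $I$.

Suppose the lemma fails. By Gordan's theorem, some nontrivial nonnegative
combination of the $t_K$, the polar determinants and $t_*$ vanishes
identically. Evaluating it at the given heights shows that $t_*$ has a positive
coefficient. It also shows that the combinations in which this coefficient is
$1$ form a compact set. Choose one that maximizes $\Psi$, and call a cell
\emph{active} if its coefficient is positive. Then:

(P) \emph{For no nonzero $\psi\ge0$ is $\sum\psi_IV_I$ nonnegative on all
inactive cells.}

Otherwise, adding a small multiple of this sum and renormalizing would increase
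$\Psi$.

\emph{Step 3: two cycles.} A \emph{node} is a maximal chain of one or more
vertices joined by the vertical edges of active diamonds. It is \emph{positive}
(\emph{negative}) if it contains the apex of an active up (down) cell. By (P)
for a single column, no node is both, and the node of $a$ is not positive.

In the vanishing combination, add the coefficients of the $z_i$ over a node.
The diamonds cancel. It follows that each positive node contains a tip of an
active up cell, and each negative node contains a tip of an active down cell.
Since $cd$ is not an edge, one of $z_c,z_d$, say $z_c$, occurs in no polar
determinant. Its coefficient shows that $c$ is a tip of an active up cell.

Tracing these cells back from $c$ leads to a simple closed curve $\Gamma^+$
through positive nodes. It runs from an apex to a tip, down to the next apex,
and so on. (A cycle of two nodes cannot use one edge twice, since only one face
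lies below an edge.) The curve separates the poles. Otherwise it would lift to
a simple closed curve in the $(\theta,z)$ plane. At both a westernmost and an
easternmost node it would leave below the edge on which it arrives, making it
both counterclockwise and clockwise.

(Q) \emph{Suppose the meridian above a vertex $v$ meets no active triangle, and
the node of $v$ contains a tip of an active down cell. Then this node is
positive.}

Suppose not. Tracing back down cells gives, in the same way, a curve
$\Gamma^-$ through negative nodes that separates the poles. It is joined to $o$
through $v$ without meeting $\Gamma^+$. Also $\Gamma^+$ is joined to $o$
through $c$ without meeting $\Gamma^-$. So each of these disjoint curves lies
north of the other, which is impossible.

\emph{Step 4: $\Theta\le\pi$.} If $\Theta<\pi$, then $t_*$ contributes
negatively at $a$. The node of $a$ is not positive, so it must contain a tip of
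an active down cell. This contradicts (Q).

Let $\Theta=\pi$ and $\theta\in(\theta_c,\theta_d)$. Take the highest point of
the meridian $\theta$ that lies in an active triangle; one exists because of
$\Gamma^+$. If it is a vertex, its node is positive, by (Q) and the coefficient
sum. In all cases, descending from it along active vertical edges, if any, we
reach an active triangle $K_\theta$ whose interior meets the meridian.

Consider an inactive cell whose interior meets this meridian. It lies below a
point of an active triangle exactly when it lies below $K_\theta$. The first
condition is closed in $\theta$ and the second is open. So this property is
constant along the cell within $(\theta_c,\theta_d)$.

Call a column \emph{exposed} if its longitude $\theta$ lies in
$(\theta_c,\theta_d)$ and it is above $K_\theta$. Exposed columns are free, and
the column of $a$ is exposed. If an inactive cell has an exposed middle, the
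preceding paragraph shows that each of its tips is exposed or has longitude
outside $(\theta_c,\theta_d)$. Put $\psi_I=\sin(\theta_I-\theta_c)$ on exposed
columns and $\psi_I=0$ elsewhere. For such a cell,
\[
 \sum_j\alpha_{Kj}\psi_j\ge\sum_j\alpha_{Kj}\sin(\theta_j-\theta_c)
 =\psi_{\rm middle}.
\]
This contradicts (P).

\emph{Step 5: degree three.} If $[cad]\ge0$, raise $c$ slightly. Otherwise a
shear makes $z_c=z_a=z_d<0$, and then all heights are negative. First assume
general position, so there is one polar face $F_0$ and no diamond. Call a
vertex other than $o,c,a,d$ \emph{inner}. For inner $i,j$ put
$A_{ij}=\alpha_{Kj}$ if $j$ is a tip of the down cell $K$ with apex $i$, and
$A_{ij}=0$ otherwise. Since $A(-z)<-z$, the spectral radius of $A$ is less than
one.

Height vectors that vanish on $F_0$ satisfy (\ref{eq:relation}) at every inner
vertex. Since $I-A^T$ is invertible, their values $t_K$ on up cells determine
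those on down cells, and hence the heights. There are $N-4$ free heights and
$N-4$ up cells, so the up values can be prescribed. Prescribe $0$ at inner
apexes and $1$ at the others; at least one of $c,a,d$ is an apex because
$N\ge5$. As $(I-A^T)^{-1}\ge0$, the resulting heights $g$ have all $t_K\ge0$.

So $g$ is nondecreasing along meridians, from $0$ on $F_0$ up to the cycle
$cad$. Normalize $\max(g_c,g_a,g_d)=1$. Then $g$ is bounded, and its value of
$[cad]$ has a positive lower bound, both locally uniformly in $q$. Passing to a
limit removes the general position assumption. Adding a large multiple of $g$
to the heights gives the required slide.

\emph{Step 6: $\Theta>\pi$ and degree above three.} We use induction on the
degree of $o$. Let $d,e,f$ be consecutive neighbors of $o$, possibly with
$f=c$. The angle from $d$ to $f$ is less than $\pi$. If $df$ is not an edge,
use the case $\Theta<\pi$ to make $[def]>0$, and flip $oe$ to $df$. Any slide
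valid for the new triangulation is valid for $T$. If $df$ is an edge, delete
the vertices inside the triangle $odf$. After sliding, restore them by the
linear map between the old and new triangles. In both cases the degree drops
and the hypothesis of the lemma still holds.
\end{proof}

We now prove Proposition~\ref{pr:cerf}. Suppose two nested open subsets of a
vector bundle have convex fibers and the same projection. Then the inclusion is
a homotopy equivalence, since both deform onto a section built by a partition
of unity.

Let $T'$ arise from $T$ by flipping $oa$ to a non-edge $cd$. Then
\[
 X(T)\cap X(T')=\{q\in X(T):\ [cad]>0,\ [ocd]>0\}.
\]
By Lemma~\ref{le:slide}, imposing $[cad]>0$ does not change the homotopy type
of $X(T)$. Sliding along $a$ preserves $[cad]$, so by the same lemma neither
does imposing $[ocd]>0$ afterwards. By symmetry, $X(T)\simeq X(T')$.

By Wagner's theorem \cite{Wag}, flips turn $T$ into a triangulation in which
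one vertex $o$ is adjacent to all others. Project its realizations along $q_o$.
The image consists of $q_o\ne0$ together with nonzero vectors in $q_o^\perp$,
in cyclic order with gaps less than $\pi$. All such data occur, as one sees by
placing the vertices on a southern circle of latitude. The image is the product
of $SO(3)$ and a convex set. Hence $X(T)\simeq SO(3)$ for every $T$.

In particular $X(T)$ is connected, so
$X(T)\cong(0,\infty)^N\times SO(3)\times\cY$. The homotopy groups of $SO(3)$
are finitely generated and abelian, so those of $\cY$ vanish. Thus $\cY$ is
contractible. \hfill$\blacksquare$

\end{document}
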